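# Gap-Free Optimal Regret in Data Driven Block Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator of $N$ identical machines must learn the best block replacement interval $k^*\in\{1,\dots,K\}$ from censored lifetimes. Ganesaraman and Kulkarni (2026) bound the regret over $T$ cycles by $O((K-k^*)\log T)$, with a coefficient that sums the inverse cost gaps of the intervals. Known results on one-sided feedback reduce this sum to its largest term. We show that the renewal structure removes that term too, once $K$ is large. Suppose that lifetimes have finite mean $\mu$, and that a unique best interval is cheaper than replacing only on failure. Then our algorithm has regret at most $(C^*+\varepsilon)\log T+B$ for all large $K$ and all $T$, with $B$ independent of both. The constant $C^*$ is explicit and is less than $c_f/(2\mu)$, where $c_f$ is the cost of one failure. A matching lower bound shows that $C^*$ is optimal. For arbitrary $K$, the same algorithm improves the known finite-time bounds. Apart from a borderline case, it also has bounded regret whenever a consistent policy can.

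**Keywords.** Block replacement; Renewal function; Confidence bands; Optimal regret.

## 1. Introduction

The lamps in a road tunnel and the filter cartridges in a water plant are maintained in much the same way. A unit that fails is changed at once, at cost $c_f$. Every $k$ periods a crew changes all $N$ units together, at cost $c_b$. The best interval $k^*$ depends on the lifetime distribution $F$, which the operator may have to learn while the system runs.

Ganesaraman and Kulkarni (2026), cited below as GK, treat the intervals $1,\dots,K$ as the arms of a bandit. A cycle of length $k$ also reveals what every shorter cycle would have cost. Their main result uses this to bound the regret by a quantity of order
$$\sum_{k>k^*}\frac{b^2}{\Delta_k}\,\log T ,\qquad b=c_fN,$$
where $\Delta_k$ is the excess cost rate of interval $k$. The elimination algorithm of Zhao and Chen (2019) applies to the same feedback. It achieves order $b^2\log(KT)/\Delta_+$, where $\Delta_+=\min_{k>k^*}\Delta_k$. Both bounds are large when a neighbour of $k^*$ is nearly optimal.

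These methods draw one sample per interval from each cycle. Yet a cycle of length $K$ contains about $NK/\mu$ lifetimes, and all of them carry information about the short intervals. We pool these lifetimes in a confidence band for the survival function and pass the band through the renewal equation. The resulting algorithm does not need the horizon and has three guarantees.

**(i) An optimal constant without inverse gaps.** Let $c^*$ be the optimal cost rate, and let $c_\infty=b/\mu$ be the cost rate without block replacements. Suppose that $c^*<c_\infty$, and define $x^*>0$ and $C^*$ by
$$\frac{1-e^{-x^*}}{x^*}=\frac{c^*}{c_\infty},\qquad C^*=\frac{c_\infty-c^*}{Nx^*}<\frac{c_f}{2\mu}.\tag{1}$$
Our main result, Theorem 4.3, bounds the regret by $(C^*+\varepsilon)\log T+B$ uniformly over all large $K$, and shows that $C^*$ cannot be lowered. Policies that use only the nested feedback can be worse by an arbitrarily large factor (Proposition 4.3).

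**(ii) A bound for every $K$.** Theorem 4.1 replaces $b^2$ in the bound of Zhao and Chen by $\theta^2/N$. Here $\theta=b(1+M(k^*-1))/k^*\le b$, and $M$ is the renewal function.

**(iii) Bounded regret.** Logarithmic regret is not always necessary, even when $k^*<K$. Theorem 4.2 gives an explicit criterion.

The constant (1) has a simple explanation. The operator must rule out that a fraction of order $1/K$ of the items outlive any cycle, since such items could make interval $K$ the cheapest. This takes about $\log T/(Nx^*)$ long cycles. Those cycles supply order $K\log T$ lifetimes, which for large $K$ settle every other comparison at no further cost.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the results, Section 5 gives examples, and Section 6 concludes. The appendices contain the remaining proofs and the pseudocode.

## 2. Literature Review

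**Block replacement and learning.** The cost model goes back to Barlow and Hunter (1960). The learning problem and both notions of regret are those of GK. They also study a Kaplan–Meier policy, prove that it is consistent, and leave its regret open. Our policy likewise estimates the lifetime distribution first. It uses the reduced-sample estimator discussed by Kaplan and Meier (1958). Grübel and Pitts (1993) study plug-in estimates of the renewal function through perturbation identities like (6) below.

**Nested feedback.** Zhao and Chen (2019) give the best finite-time bound we know that applies directly to this problem. We borrow their rule of playing the most informative arm not yet eliminated. Cayci, Eryilmaz and Srikant (2020) use nested censoring to learn restart times. Both papers remove the number of nested arms from the coefficient of $\log T$, and both retain the inverse gap.

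**Structured bandits.** Graves and Lai (1997), extending Lai and Robbins (1985), express the optimal coefficient of $\log T$ as the value of an optimization problem. Under regularity conditions, general algorithms attain this value for a fixed model class; see also Dong and Ma (2022) and Wagenmaker and Foster (2023). These results neither evaluate the coefficient for block replacement nor give a bound that is uniform in $K$. Our lower bounds use their change of measure. The rule of exploiting once a test is passed also comes from this literature. Lattimore and Munos (2014) study when structure permits bounded regret.

**Optimistic distributions.** Replacing an unknown distribution by a dominating confidence bound appears in Ganchev et al. (2010), Chen et al. (2016) and Agarwal et al. (2023). Our confidence intervals use the method of mixtures (Robbins 1970). Alternatives that move a small mass to an extreme point are familiar from Honda and Takemura (2010).

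To our knowledge, the constant (1) and its attainment uniformly in $K$ are new.

## 3. Model Specification

### 3.1 Model Description

Lifetimes are iid positive integers with cdf $F$, mass function $f$, survival function $S=1-F$ and mean $\mu<\infty$. We call the unit currently installed in a machine an *item*. A cycle starts with $N$ new items, and its length $k\in[K]=\{1,\dots,K\}$ is chosen in advance. Every failure at times $1,\dots,k$ is observed, costs $c_f$, and triggers an immediate replacement. The cycle ends with a block replacement. As in GK, $0<c_b<b=c_fN$. We do not need their assumption that $f>0$ on $[K]$.

Let $u(k)$ be the probability that a given machine fails at time $k$, with $u(0)=1$. Put $U(k)=\sum_{j=0}^k u(j)=1+M(k)$. The cost rate of interval $k$ is
$$c(k)=\frac{c_b+bM(k)}{k}\le 2b .$$
By the elementary renewal theorem, $c(k)\to c_\infty=b/\mu$. Let $k^*$ be the largest minimizer of $c$ on $[K]$, and write $c^*=c(k^*)$ and $\Delta_k=c(k)-c^*$.

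### 3.2 Regret Framework for Online Learning

A policy chooses the length $k_t$ of cycle $t$ from the earlier records. Its per-cycle regret and total-cost regret are
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E[\Delta_{k_t}],\qquad \widetilde{\operatorname{Reg}}(T)=\sum_{t=1}^T\mathbb E[k_t\Delta_{k_t}]\le K\operatorname{Reg}(T).$$
A policy is *consistent* if $\operatorname{Reg}(T)=o(T^\alpha)$ for every $\alpha>0$ and every $F$ with finite mean. Our lower bounds rest on the following standard fact.

**Proposition 3.1 (Change of measure).** *Suppose $k^*$ is the unique minimizer under $F$. Consider a second model in which $k^*$ is not optimal, and in which the record of a cycle depends on the past only through its length. Let $I_k<\infty$ be the Kullback–Leibler divergence of the record of a cycle of length $k$ under $F$ from that under the second model. If a policy has regret $o(T^\alpha)$ in both models for all $\alpha>0$, then under $F$*
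$$\liminf_{T\to\infty}\frac{\operatorname{Reg}(T)}{\log T}\ge\min_{k:I_k>0}\frac{\Delta_k}{I_k},\qquad \liminf_{T\to\infty}\frac{\widetilde{\operatorname{Reg}}(T)}{\log T}\ge\min_{k:I_k>0}\frac{k\Delta_k}{I_k}.$$

*Proof.* By the chain rule, the divergence between the two laws of $T$ cycles is $J_T=\sum_{t\le T}\mathbb E[I_{k_t}]$. Let $E$ be the event that $k^*$ is used at most $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives $\mathbb P(E)+\mathbb P'(E^c)\ge e^{-J_T}/2$. The left side is $o(T^{\alpha-1})$ for all $\alpha>0$, so $\liminf J_T/\log T\ge1$. Now compare each regret with $J_T$ term by term. ∎

### 3.3 Sensitivity of the Cost Curve

A *survival sequence* is a nonincreasing sequence $G\ge0$ with $G(0)=1$. It describes a lifetime that may be infinite. Its renewal probabilities are given by $u_G(0)=1$ and
$$u_G(k)=\sum_{a=1}^k\bigl(G(a-1)-G(a)\bigr)u_G(k-a).\tag{2}$$
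Define $U_G$, $M_G$ and $c_G$ as above. Let $\varphi(x)=(1-e^{-x})/x$, which decreases strictly from $\varphi(0)=1$ to $0$.

**Proposition 3.2.** *Let $G$ and $H$ be survival sequences.*

*(a) $c_H(k)-c_G(k)\le b\sum_{a\le k}(G(a)-H(a))^+$. In particular, $G\le H$ implies $c_H\le c_G$.*

*(b) Let $0<\eta\le1/6$, and suppose $|G(a)-S(a)|\le\eta\,(S(a)+1/U(k-a))$ for all $a\in[k]$. Then $|M_G(j)-M(j)|\le6\eta\,U(j-1)$ for all $j\in[k]$.*

*(c) Let $S_\pi=\pi+(1-\pi)S$, so that an item never fails with probability $\pi$. Then*
$$\lim_{\pi\downarrow0}\ \sup_{k\ge1}\ \bigl|c_{S_\pi}(k)-c(k)\,\varphi(k\pi/\mu)\bigr|=0.$$

The proof is in Appendix A.

## 4. Data-Driven Algorithm

### 4.1 Survival Band based

The *window* of an item is the time from its installation to the end of its cycle. If the window is at least $a$, we observe whether the lifetime exceeds $a$. At the start of a cycle, let $n_a$ be the number of past items with window at least $a$. Let $s_a$ be the number of these whose lifetime exceeded $a$. Note that $n_a$ is nonincreasing in $a$.

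Define checkpoint ages $a_j=\lceil K2^{-j}\rceil$ for $j\ge1$, and weights
$$q_a=\frac1{2a(a+1)}+\sum_{j:\,a_j=a}\frac1{2j(j+1)} .$$
Then $\sum_a q_a\le1$ and $q_{a_j}\ge e^{-2j}$. The extra weight on the checkpoints is what keeps $\log K$ out of Theorem 4.3.

For a *level* $\beta\ge1$, set
$$D_a=\beta+\log\frac{s_a+1}{q_a},\quad r_a=\sqrt{2(s_a+1)D_a},\quad p_a^-=\frac{s_a-r_a}{n_a},\quad p_a^+=\frac{s_a+r_a+D_a}{n_a}.$$
If $n_a=0$, take $p_a^-=0$ and $p_a^+=1$. The band consists of the survival sequences
$$S^+(a)=\min\{1,p_1^+,\dots,p_a^+\},\qquad S^-(a)=\max\{0,p_a^-,\dots,p_K^-\},\qquad a\in[K].$$
Put $\mathrm{LCB}_k=c_{S^+}(k)$ and $\mathrm{UCB}_k=c_{S^-}(k)$. Interval $k$ is *plausible at level $\beta$* if $\mathrm{LCB}_k\le\min_{j\in[K]}\mathrm{UCB}_j$.

Cycle $t$ uses two levels. The first is $\beta_t=\log(et)+2\log\log(et)$. The second, $\bar\beta_t$, is the smallest number $2^i\log(eNK)$, $i=0,1,\dots$, that is at least $\beta_t$. An *epoch* is a maximal run of cycles with the same $\bar\beta_t$.

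**Algorithm 1** keeps an active set $\mathcal A$, which is reset to $[K]$ when an epoch begins. No data are discarded. Before cycle $t$, it deletes from $\mathcal A$ every interval that is not plausible at level $\bar\beta_t$. If exactly one interval in $[K]$ is plausible at level $\beta_t$, it uses that interval. Otherwise it uses $\max\mathcal A$, or $K$ if $\mathcal A$ is empty.

Let $m_k$ denote the number of past cycles of length at least $k$.

**Proposition 4.1 (Validity and width).** *Under any policy there are events $\mathcal E(\beta)$, increasing in $\beta\ge1$, with $\mathbb P(\mathcal E(\beta)^c)\le2e^{-\beta}$. On $\mathcal E(\beta)$, the following hold at level $\beta$ in every cycle, for all $1\le a\le k\le K$.*

*(a) $p_a^-\le S^-(a)\le S(a)\le S^+(a)\le p_a^+$. Hence $\mathrm{LCB}_k\le c(k)\le\mathrm{UCB}_k$, and $k^*$ is plausible.*

*(b) $p_a^+-p_a^-\le\eta S(a)+6D_a/(\eta n_a)$ for all $0<\eta\le1/6$.*

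*(c) For all $0<\eta\le1$, with a constant $C_\eta$ depending only on $\eta$,*
$$p_a^+\le C_\eta S(a)+\frac{(1+\eta)(\beta+\log(1/q_a))+C_\eta}{n_a}.$$

*(d) $n_a\ge U(k-a)\,(Nm_k/2-2\beta-4\log K)$.*

The proof is in Appendix B.

### 4.2 Regret for Arbitrary $K$

**Theorem 4.1 (Finite-time regret).** *Let $\theta=bU(k^*-1)/k^*$, $\Delta_+=\min_{k^*<k\le K}\Delta_k$ and $\Lambda=\log(eNKT)$. There is an absolute constant $C$ such that, whenever $k^*<K$, Algorithm 1 satisfies*
$$\operatorname{Reg}(T)\le C\min\Bigl\{\frac{\theta^2\Lambda}{N\Delta_+},\ \theta\sqrt{\frac{T\Lambda}{N}}\Bigr\}+Cb\log\log(16T).$$
*If $k^*=K$, then $\operatorname{Reg}(T)\le4b$. In either case, the expected total number of cycles shorter than $k^*$ is below $2$.*

The proof is in Appendix C.

**Remark 4.1.** The factor $1/N$ could also be obtained in the analysis of Zhao and Chen, by averaging over machines. The further factor $(\theta/b)^2$ comes from the renewal structure. It is at most $4/(k^*)^2$ when a machine fails at most once per optimal cycle on average. Example 2 shows that $\theta^2/(N\Delta_+)$ is the best possible order in terms of these parameters.

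Cycles of length $k^*$ eventually determine $S(1),\dots,S(k^*)$. The most favourable continuation of these values is $S^\circ(a)=S(\min(a,k^*))$. It decides whether exploration can ever stop.

**Theorem 4.2 (Bounded or logarithmic regret).** *Suppose $k^*$ is the unique minimizer on $[K]$.*

*(a) If $c_{S^\circ}(k)>c^*$ for all $k^*<k\le K$, then Algorithm 1 has $\sup_T\operatorname{Reg}(T)<\infty$.*

*(b) If $c_{S^\circ}(k)<c^*$ for some $k^*<k\le K$, then every consistent policy has $\operatorname{Reg}(T)=\Omega(\log T)$.*

The proof is in Appendix D. Algorithm 1 is consistent by Theorem 4.1. Part (a) and Example 3 therefore show that the Lai–Robbins bound for unrelated arms, which GK use as a benchmark, does not hold in this model.

### 4.3 The Optimal Regret Constant

The key step is that the upper band, once its tail is of order $1/K$, is essentially described by the single number $S^+(K)$. This holds however the data were collected.

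**Proposition 4.2 (Shape of the band).** *Fix $F$, $A>0$, $\delta>0$ and a positive integer $l$. There are $K_1$ and $\beta_0$, depending only on these, with the following property. Let $K\ge K_1$ and $\beta\ge\beta_0$. On $\mathcal E(\beta)$, in any cycle in which $\pi:=S^+(K)\le A/K$,*
$$\sum_{a\le K}|S^+(a)-S_\pi(a)|\le\delta\qquad\text{and}\qquad\sum_{a\le l}\bigl(S(a)-S^-(a)\bigr)\le\delta .$$

The proof is in Appendix E.

**Theorem 4.3 (Main theorem).** *Suppose $c$ has a unique minimizer $k^*$ over all positive integers, and $c^*<c_\infty$. Define $C^*$ by (1). For every $\varepsilon>0$ there are $K_0$ and $B$, depending only on $(\varepsilon,F,N,c_b,c_f)$, such that the following hold for every $K\ge K_0$.*

*(a) For all $T\ge1$, Algorithm 1 satisfies*
$$\frac1K\widetilde{\operatorname{Reg}}(T)\le\operatorname{Reg}(T)\le(C^*+\varepsilon)\log T+B .$$

*(b) Every consistent policy satisfies $\liminf_T\operatorname{Reg}(T)/\log T\ge C^*-\varepsilon$. If $F$ has unbounded support, it also satisfies $\liminf_T\widetilde{\operatorname{Reg}}(T)/\log T\ge K(C^*-\varepsilon)$.*

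The proof is in Appendix F. The inequality in (1) follows from $C^*=(c_f/\mu)(1-\varphi(x^*))/x^*$ and $1-\varphi(x)<x/2$. Applying Theorem 4.1 to the finitely many $K<K_0$ also gives
$$\sup_{K\ge1}\operatorname{Reg}(T)=O(\log T).$$

**Remark 4.2.** Let $\rho=\sup_{k\ge1}(k/\mu-M(k))$. Some interval costs less than $c_\infty$ exactly when $c_b/b<\rho$. Suppose instead that $c_b/b>\rho$, and that $F$ is aperiodic with finite variance. Then $c(k)\ge c_\infty+(c_b-b\rho)/k$, while $u(k)=1/\mu+o(1/k)$ (Feller 1949; Pitman 1974). Hence
$$(k+1)\bigl(c(k+1)-c(k)\bigr)=bu(k+1)-c(k)<0$$
for large $k$. So $k^*=K$ for all large $K$, and the regret is at most $4b$.

The gain over the earlier algorithms is not merely a matter of analysis. Call a policy *structure-free* if its regret is $o(T^\alpha)$ for all $\alpha>0$ whenever failure patterns are iid across machines and cycles, with an arbitrary law on $\{0,1\}^K$. The standard analyses of the LCB algorithms in GK, and of the algorithm of Zhao and Chen, use only bounded iid costs. These algorithms are therefore structure-free.

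**Proposition 4.3.** *Let $f(2)=0.1$, $f(3)=0.9$ and $c_b=(0.1-d)b$, where $0<d\le1/40$. For every $K\ge2$, every structure-free policy has $\liminf_T\operatorname{Reg}(T)/\log T\ge c_f/(200d)$. For all large $K$, Algorithm 1 has $\limsup_T\operatorname{Reg}(T)/\log T\le c_f/5$.*

*Proof.* We have $c(1)=(0.1-d)b$ and $c(2)=(0.1-d/2)b$. For $k\ge3$, $c(k)\ge b\lfloor k/3\rfloor/k\ge b/5$. Thus $k^*=1$ and all other gaps are at least $bd/2$. Since $\mu=2.9$, the second claim follows from Theorem 4.3.

For the first claim, change only the first item of each machine in each cycle. Give it lifetime $2$ with probability $0.1-2d$, and lifetime $3$ otherwise. Interval $2$ is then cheaper than interval $1$. We have $I_1=0$, and the chi-square bound on the divergence gives
$$I_k\le \frac{4Nd^2}{(0.1-2d)(0.9+2d)}\le100Nd^2 .$$
Apply Proposition 3.1, whose proof also covers policies tuned to $T$. ∎

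### 4.4 Computational Complexity Analysis

Algorithm 1 stores $O(K)$ numbers. In each cycle it updates the counts in $O(NK)$ operations and solves (2) four times. Apart from reading the data, its running time is $O(K^2T)$, the same as that of the Kaplan–Meier policy of GK. It solves no optimization problem over distributions.

## 5. Numerical Examples

These examples are direct calculations, not simulations.

**Example 1 (Size of the constant).** GK take $N=2$, $c_b=1$ and $c_f=2.6$, with the two distributions below, and find $k^*$ among $k\le12$. Wald's bound $M(k)\ge(k+1)/\mu-1$ excludes every longer interval.

| Lifetime | $k^*$ | $c^*$ | $c_\infty$ | $x^*$ | $C^*$ | $b^2/\Delta_{k^*+1}$ |
|---|---|---|---|---|---|---|
| $1+\mathrm{Binomial}(10,0.5)$ | 3 | 0.428 | 0.867 | 1.63 | 0.135 | about 590 |
| $1+\mathrm{Poisson}(4)$ | 2 | 0.739 | 1.040 | 0.73 | 0.207 | about 2200 |

The last column is a single term of the earlier upper bounds, and it is present for every $K>k^*$. The constant $C^*$ applies for large $K$. We do not claim that $K=12$ is large enough.

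**Example 2 (Theorem 4.1 has the right order).** Let $K=2l$, $c_b=b/2$ and $0<d\le1/4$. Take $f(l+1)=1/2+d$ and $f(2l+1)=1/2-d$. Then $k^*=l$, $\theta=b/l$ and $\Delta_+=\theta d/2$. Swapping the two masses makes $2l$ cheaper than $l$. For this alternative, $I_k=0$ when $k\le l$, and otherwise
$$I_k=2Nd\log\frac{1+2d}{1-2d}\le16Nd^2 .$$
By Proposition 3.1, every consistent policy has $\liminf_T\operatorname{Reg}(T)/\log T\ge\theta^2/(64N\Delta_+)$.

**Example 3 (Bounded regret with $k^*<K$).** Let $K=4$, $c_b=b/2$, $f(2)=0.8$ and $f(5)=0.2$. The values of $c(k)/b$ are $0.5$, $0.65$, $0.433$ and $0.485$. So $k^*=3$ and $S^\circ=S$ on $[4]$, and Theorem 4.2(a) applies. Its hypotheses survive small perturbations that make $f$ positive on $[4]$.

## 6. Conclusion

When long intervals are allowed, the leading cost of learning a block replacement interval comes from excluding rare long-lived items. Separating $k^*$ from its neighbours adds nothing at that order. A survival band attains the resulting constant $C^*$ with no moment assumption beyond a finite mean.

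The threshold $K_0$ and the additive term $B$ depend on the gaps and on the tail of $F$, and we have not made them explicit. For a fixed small $K$, we do not claim that Algorithm 1 has the optimal coefficient. The equality cases in Theorem 4.2 and Remark 4.2 are also left open. Prior knowledge of an increasing failure rate would exclude our hardest alternatives, and the optimal regret under that assumption is a natural next question.

## Appendix 1: Proofs of Theorems and Propositions

### A. Proof of Proposition 3.2

Write $*$ for convolution on $\{0,1,\dots\}$. Conditioning on the last renewal gives
$$(G*u_G)(k)=1\qquad\text{for all }k\ge0.\tag{3}$$

We also record two facts for later use. By conditioning on the first renewal among them, any $l$ consecutive times contain at most $U(l-1)$ renewals in expectation. Hence $U(k-1)\le\lceil k/k^*\rceil U(k^*-1)$. Since $M(k)\le U(k-1)$, it follows that
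$$\Delta_k\le\frac{bU(k-1)}k\le2\theta\qquad(k\ge k^*).\tag{4}$$
If $X$ counts the renewals at times $0,\dots,l$, then $\mathbb EX=U(l)$ and
$$\mathbb EX^2\le2\sum_{0\le i\le j\le l}u(i)u(j-i)\le2U(l)^2 .\tag{5}$$

**(a)** By (3), $u_G*u_H*(H-G)=U_G-U_H$. That is,
$$M_G(k)-M_H(k)=\sum_{a=1}^k\bigl(H(a)-G(a)\bigr)\,(u_G*u_H)(k-a).\tag{6}$$
The weights $(u_G*u_H)(k-a)$ lie in $[0,k]$, which gives the claim.

**(b)** Let $w=u*u_G$ and $\Gamma=\max_{0\le j\le k}U_G(j)/U(j)$. Since $U$ is nondecreasing, the hypothesis also holds with any $j\in[k]$ in place of $k$. By (6),
$$|M_G(j)-M(j)|\le\eta\sum_{a=1}^jS(a)w(j-a)+\eta\sum_{i+l<j}\frac{u_G(i)u(l)}{U(i+l)} .$$
By (3), the first sum is at most $(S*w)(j-1)=U_G(j-1)$. In the second sum, the terms with $l\le i$ total at most $U_G(j-1)$, because $U(i+l)\ge U(i)$. The terms with $i<l$ total at most $\sum_{l<j}u(l)U_G(l)/U(l)\le\Gamma U(j-1)$. Thus
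$$|M_G(j)-M(j)|\le3\eta\Gamma U(j-1).$$
This implies $\Gamma\le1+3\eta\Gamma$, so $\Gamma\le2$ and the claim follows.

**(c)** Let $Y_k$ be the number of failures of one machine by time $k$ under $F$. Independently make each item immortal with probability $\pi$. The $i$th failure still occurs with probability $(1-\pi)^i$. Hence $M_{S_\pi}(k)=\mathbb E\psi(Y_k)$, where
$$\psi(y)=\frac{1-\pi}{\pi}\bigl(1-e^{-\pi'y}\bigr),\qquad \pi'=-\log(1-\pi)\in\Bigl[\pi,\frac\pi{1-\pi}\Bigr].$$
The function $\psi$ is $1$-Lipschitz on $[0,\infty)$. Since $1-e^{-x}$ is increasing and concave, $(1-\pi)y\varphi(\pi y)\le\psi(y)\le y\varphi(\pi y)$. Therefore
$$|c_{S_\pi}(k)-c(k)\varphi(k\pi/\mu)|\le\frac{c_b}k+b\,\mathbb E\Bigl|\frac{Y_k}k-\frac1\mu\Bigr|+|c(k)-c_\infty|+c_\infty\pi .$$
The first three terms do not involve $\pi$. They vanish as $k\to\infty$, by the strong law and $Y_k\le k$. For each of the finitely many remaining $k$, the left side vanishes as $\pi\downarrow0$ by (a). ∎

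### B. Proof of Proposition 4.1

Order the items by cycle, then by machine, then by installation time. The window of an item is determined by the past, and its lifetime is independent of the past.

Fix $a$, drop it from the notation, and put $\lambda=nS(a)$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ez^\xi\le e^{p(z-1)}$ for $z>0$. So $z^se^{-\lambda(z-1)}$ is a supermartingale along the items. Integrating it against $e^{-z}\,dz$ shows that
$$W=\frac{e^\lambda s!}{(1+\lambda)^{s+1}}$$
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, $W\le e^\beta/q_a$ at all times, except with probability $q_ae^{-\beta}$.

Put $v=s+1$ and $y=\lambda+1$. Since $\log v!\ge v\log v-v+1$, the bound on $W$ implies
$$y-v-v\log(y/v)\le D.\tag{7}$$
Thus (7) holds for all ages and cycles, except with probability $e^{-\beta}$.

Next fix $a\le k$. For each machine in each cycle of length at least $k$, let $X$ count the items installed at times $0,\dots,k-a$. All of these count towards $n_a$. By (5) and $e^{-z}\le1-z+z^2/2$,
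$$\mathbb E\exp\Bigl(-\frac{X}{2U(k-a)}\Bigr)\le\frac34\le e^{-1/4}.$$
So the running product of the factors $\exp(1/4-X/(2U(k-a)))$ is a supermartingale. Ville's inequality at $K^2e^\beta$ and a union bound over $(a,k)$ give (d), except with probability $e^{-\beta}$.

Let $\mathcal E(\beta)$ be the event that (7) and (d) always hold. It is increasing in $\beta$. We derive (a)–(c) from (7), and may assume $n>0$.

**(a)** If $y\le v$, the left side of (7) is at least $(v-y)^2/(2v)$. Hence $y\ge v-r$. For $y\ge v$, the left side is increasing in $y$. With $z=\sqrt{2D/v}$, it is at least $D$ at $y=v(1+z+z^2/2)$, because $\log(1+z+z^2/2)\le z$. Hence $y\le v+r+D$. This proves $p^-\le S(a)\le p^+$. The rest follows from the monotonicity of $S$ and Proposition 3.2(a).

**(b)** From $v\le y+r\le y+v/2+D$ and $D\ge1$, we get $v\le2\lambda+4D$. Therefore
$$n(p^+-p^-)=2r+D\le4\sqrt{\lambda D}+7D\le\eta\lambda+6D/\eta .$$

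**(c)** Let $\ell=\beta+\log(1/q_a)$, so that $D\le\ell+v$. Since $r\le v/\eta+\eta D/2$,
$$np^+\le(1+\eta/2)\ell+(3+1/\eta)v .$$
By (7), $v\log(v/y)\le\ell+2v$. So for any $z>0$, either $v\le e^{z+2}y$ or $v\le\ell/z$. Taking $z=2(3+1/\eta)/\eta$ gives $np^+\le(1+\eta)\ell+C_\eta y$. ∎

**A consequence for Algorithm 1.** Let $\tau$ be the first $t$ for which $\mathcal E(\beta_t)$ holds. It is not a stopping time, and we use it only pathwise. We have
$$\mathbb E[\tau-1]\le2\sum_{t\ge1}\frac1{et\log^2(et)}\le\frac4e<2.\tag{8}$$
Let $t\ge\tau$. Then $k^*$ is plausible at both levels $\beta_t$ and $\bar\beta_t$ in every cycle, including the earlier ones. So $k^*$ stays in $\mathcal A$ throughout the epoch containing $t$, and
$$k_t=k^*\quad\text{or}\quad k_t=\max\mathcal A>k^*\qquad(t\ge\tau).\tag{9}$$

### C. Proof of Theorem 4.1

By (8), the cycles before $\tau$ contribute at most $4b$ to the regret. Together with (9), this proves the last two assertions.

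We claim the following on $\mathcal E(\bar\beta)$, in any cycle $t$ with $\bar\beta_t=\bar\beta$. If $k>k^*$ is plausible at level $\bar\beta$ and $m_k\ge m\ge1$, then
$$\Delta_k\le18\,\eta\,\theta,\qquad\text{where }\eta=\sqrt{\frac{120\bar\beta}{Nm}} .\tag{10}$$

If $\eta>1/6$, this follows from (4). Suppose $\eta\le1/6$. We have $\bar\beta\ge\max\{\log t,\log(eNK)\}$, $s_a+1\le NKt$ and $1/q_a\le4K^2$. Hence $D_a\le5\bar\beta$. Also $2\bar\beta+4\log K\le6\bar\beta\le Nm/4$, so Proposition 4.1(d) gives $n_a\ge NmU(k-a)/4$ for $a\le k$. Proposition 4.1(b) then gives
$$S^+(a)-S^-(a)\le\eta\bigl(S(a)+1/U(k-a)\bigr)\qquad(a\le k).$$
By Proposition 3.2(b) and (4),
$$c(k)-\mathrm{LCB}_k\le12\eta\theta,\qquad \mathrm{UCB}_{k^*}-c^*\le6\eta\theta .$$
Since $\mathrm{LCB}_k\le\mathrm{UCB}_{k^*}$, (10) follows.

Now list the cycles $t\in[\tau,T]$ of one epoch that have $k_t>k^*$. By (9), each uses $\max\mathcal A$, which is plausible at level $\bar\beta$ at that moment. Their lengths are nonincreasing, so the $(m+1)$st has $m_{k_t}\ge m$.

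The first of these cycles has gap at most $2b$. By (10), the $(m+1)$st has gap at most $h/\sqrt m$, where $h=200\,\theta\sqrt{\bar\beta/N}$. It can occur only if $m\le\min\{h^2/\Delta_+^2,T\}$. The epoch therefore contributes at most
$$2b+2\min\{h^2/\Delta_+,\ h\sqrt T\}.$$
The levels of successive epochs grow geometrically up to $\bar\beta_T\le6\Lambda$, and there are at most $2+\log_2\beta_T$ epochs. Summing over them proves the theorem. ∎

### D. Proof of Theorem 4.2

**(a)** Let $t\ge2\tau$, and work at level $\beta_t$. By (9), $n_a\ge t/2$ for $a\le k^*$, while $D_a=O(\log(et))$. Proposition 4.1(b) gives $S^+(a)-S^-(a)\le\delta_t$ for these ages, with deterministic $\delta_t\to0$. Since $S^+$ is nonincreasing, $S^+\le S^\circ+\delta_t$ on $[K]$. By Proposition 3.2(a),
$$\mathrm{LCB}_k\ge c_{S^\circ}(k)-bK\delta_t,\qquad\mathrm{UCB}_{k^*}\le c^*+bK\delta_t .$$
Since $c_{S^\circ}=c$ on $[k^*]$, we have $c_{S^\circ}(k)>c^*$ for every $k\ne k^*$. So there is a deterministic $t_0$ such that only $k^*$ is plausible when $t\ge\max(2\tau,t_0)$. The regret is at most $2b(2\mathbb E\tau+t_0)$.

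**A family of alternatives.** Let $R\ge k^*$ satisfy $S(R)>0$, and let $0<\gamma<1$. Draw a lifetime from $F$. If it exceeds $R$, add $K$ to it with probability $\gamma$. The resulting law $F_{R,\gamma}$ has finite mean and agrees with $F$ up to age $R$. For $R<a\le K$, its survival and mass functions are
$$S'(a)=(1-\gamma)S(a)+\gamma S(R),\qquad f'(a)=(1-\gamma)f(a).$$
In particular, the cost of $k^*$ is unchanged, and positivity of $f$ on $[K]$ is preserved.

Consider the log-likelihood ratio of $F$ against $F_{R,\gamma}$. A failure at an age above $R$ contributes $\log\frac1{1-\gamma}\le\frac\gamma{1-\gamma}$, and any other failure contributes $0$. A censored item contributes at most $0$, because $S'\ge S$. In a cycle of length $k$, the expected number of installed items with lifetime above $R$ is $NU(k-1)S(R)$. Hence
$$I_k=0\quad(k\le R),\qquad I_k\le\frac{NU(k-1)\,\gamma S(R)}{1-\gamma}\quad(R<k\le K).\tag{11}$$

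**(b)** Here $S(k^*)>0$, since otherwise $S^\circ=S$. Take $R=k^*$. As $\gamma\uparrow1$, $S'\to S^\circ$ on $[K]$. So $k^*$ is not optimal under $F_{R,\gamma}$ for some $\gamma<1$. Proposition 3.1 and (11) give the claim. ∎

### E. Proof of Proposition 4.2

Take $K>A$, so that $\pi<1$. Then $\pi=p^+_{a'}\ge\beta/n_{a'}$ for some age $a'$. For $a\le a'$ we have $n_a\ge n_{a'}$, and for $a\ge a'$ we have $S^+(a)=\pi$. Thus every age $a\in[K]$ satisfies
$$n_a\ge\beta/\pi\qquad\text{or}\qquad S^+(a)=\pi.\tag{12}$$
Apply Proposition 4.1(c) in the first case, using $q_{a_j}\ge e^{-2j}$. In either case, for every $j\ge1$ and $0<\eta\le1$,
$$S^+(a_j)\le C_\eta S(a_j)+\pi\Bigl(1+\eta+\frac{4j+C_\eta}\beta\Bigr).\tag{13}$$

We first bound $\sum_a(S^+(a)-S_\pi(a))^+$ over three ranges of ages. They are defined by integers $R\ge l$ and $J$ that do not depend on $K$ or $\beta$.

*Ages $R<a<a_J$.* Each such age lies in $[a_j,a_{j-1})$ for some $j>J$. This block contains fewer than $K2^{1-j}$ ages, and each of them satisfies $\lceil a/2\rceil\le a_j$. Since $S^+(a)\le S^+(a_j)$, (13) with $\eta=1$ bounds the sum over this range by
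$$C_1\sum_{a>R}S(\lceil a/2\rceil)+A\sum_{j>J}2^{1-j}(2+4j+C_1).$$
Since $\mu<\infty$, we can fix $R$ and $J$ so that this is at most $\delta/4$.

*Ages $a_J\le a\le K$.* Here $S^+(a)-S_\pi(a)\le S^+(a_J)-\pi$. By (13), the sum is at most
$$C_\eta KS(a_J)+A\eta+A(4J+C_\eta)/\beta .$$
A finite mean implies $aS(a)\to0$, so $KS(a_J)\to0$ as $K\to\infty$. Choose $\eta$ small, and then $\beta_0$ and $K_1$ large, to make this at most $\delta/4$.

*Ages $a\le R$.* In the second case of (12), $S^+(a)-S^-(a)\le A/K$. In the first case, $n_a/\beta\ge K/A$ and
$$D_a\le\beta+\log(2R(R+1))+\log(n_a+1).$$
So $D_a/n_a\to0$ as $K\to\infty$, uniformly in $\beta\ge1$. By Proposition 4.1(b), for large $K$,
$$\sum_{a\le R}\bigl(S^+(a)-S^-(a)\bigr)\le\delta/4 .$$
This bounds the sum over the third range, since $S_\pi\ge S\ge S^-$. It also proves the second assertion.

Finally, $S^+\ge\max(S,\pi)$ and $S_\pi\le S+\pi$. Hence
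$$\sum_{a\le K}\bigl(S_\pi(a)-S^+(a)\bigr)^+\le\sum_{a\ge1}\min\{S(a),A/K\}.$$
By dominated convergence, this is at most $\delta/4$ for large $K$. ∎

### F. Proof of Theorem 4.3

**Part (a).** Fix $0<\epsilon<1/8$. Below, "large" means above a threshold that depends only on $\epsilon$, $F$, $N$ and the costs. For the band at a given cycle and level, write $\pi=S^+(K)$ and $z=K\pi/\mu$.

*Step 1: plausibility is governed by $z$.* For large $K$ and $\beta$, the following hold on $\mathcal E(\beta)$ in every cycle.

- **(P1)** If $K$ is not plausible, then $z\le(1+\epsilon)x^*$.
- **(P2)** If $z\le2x^*$, then no $k\ne k^*$ with $kz/K\le(1-\epsilon)x^*$ is plausible.

Let $A=2b/c^*$. Since $c^*=c_\infty\varphi(x^*)\le b/(\mu x^*)$, we have $A\ge2\mu x^*$. Fix $\delta>0$. Proposition 4.2 with $l=k^*$ and Proposition 3.2(a),(c) show that, for $K$ and $\beta$ large enough, $K\pi\le A$ implies
$$\max_{k\le K}\bigl|\mathrm{LCB}_k-c(k)\varphi(kz/K)\bigr|\le\delta,\qquad\mathrm{UCB}_{k^*}\le c^*+\delta.\tag{14}$$

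To prove (P1), suppose $K$ is not plausible. Then $\mathrm{LCB}_K>c^*$. By (3), $\pi U_{S^+}(K)\le1$, so $\mathrm{LCB}_K\le c_b/K+b/(K\pi)$. For $K\ge2c_b/c^*$, this forces $K\pi\le A$. Now (14) gives $c(K)\varphi(z)>c^*-\delta$. We have $c(K)\to c_\infty$ and $c_\infty\varphi((1+\epsilon)x^*)<c^*$. So (P1) holds if $\delta$ is small enough.

To prove (P2), note that (14) applies and that $c_\infty\varphi((1-\epsilon)x^*)>c^*$. Choose $k_0$ and a small enough $\delta$ so that

- $c(k)\varphi((1-\epsilon)x^*)\ge c^*+3\delta$ for all $k\ge k_0$, and
- $c(k)\ge c^*+4\delta$ for all $k<k_0$ with $k\ne k^*$.

For $k<k_0$, we have $\varphi(kz/K)\ge\varphi(2k_0x^*/K)\to1$. So for large $K$, every $k$ in (P2) has $c(k)\varphi(kz/K)\ge c^*+3\delta$. By (14), $\mathrm{LCB}_k>\mathrm{UCB}_{k^*}$.

Choose $t_0$, independent of $K$, so that $\beta_{t_0}$ is large enough for Step 1 and for Step 3 below. Put $\sigma=\max(\tau,t_0)$. By (8), $\mathbb E\sigma\le t_0+3$.

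*Step 2: only long cycles incur regret.* Call a cycle *long* if its length exceeds $(1-2\epsilon)K$. Take $K$ large, so that $k^*\le(1-2\epsilon)K$. We claim that every cycle $t\ge\sigma$ either uses $k^*$ or is long.

By (9), we may assume that $k_t=\max\mathcal A$. If $K\in\mathcal A$, the cycle is long. Otherwise $K$ was not plausible at level $\bar\beta_t$ in some cycle $t'\le t$ of the same epoch. In that cycle, $z\le(1+\epsilon)x^*$ by (P1). Since $(1-2\epsilon)(1+\epsilon)\le1-\epsilon$, (P2) shows that after the deletions in cycle $t'$, the set $\mathcal A$ contains no $k\le(1-2\epsilon)K$ other than $k^*$. This proves the claim.

*Step 3: counting long cycles.* Call a long cycle *productive* if each machine receives at least $(1-4\epsilon)K/\mu$ items by time $(1-3\epsilon)K$. By the law of large numbers, for large $K$ a long cycle is productive with conditional probability at least $1-\epsilon$.

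Fix $i$ with $2^{-i}\le\epsilon/2$. The items just counted have windows above $\epsilon K$, and $\epsilon K\ge a_i$ for large $K$. So after $m$ productive cycles, $n_{a_i}\ge mN(1-4\epsilon)K/\mu$. For $\sigma\le t\le T$, Proposition 4.1(c) at level $\beta_t$ then gives
$$z\le\frac{Kp^+_{a_i}}\mu\le\frac{C_\epsilon KS(a_i)}\mu+\frac{(1+\epsilon)(\beta_t+2i)+C_\epsilon}{(1-4\epsilon)Nm}\le\epsilon x^*+\frac{(1+2\epsilon)\beta_T}{(1-4\epsilon)Nm}.$$
The last step holds for large $K$ and $t_0$. Hence $z\le(1-\epsilon)x^*$ once
$$m\ge m^*:=\frac{(1+2\epsilon)\,\beta_T}{(1-4\epsilon)(1-2\epsilon)\,Nx^*}.$$
By (P2), $k^*$ is then the only plausible interval at level $\beta_t$, and the algorithm uses it.

Thus at most $\sigma+m^*+1$ of the first $T$ cycles are productive. Whether a cycle is long is decided before it starts. So the expected number of long cycles is at most $(\mathbb E\sigma+m^*+1)/(1-\epsilon)$. For large $K$, each has gap at most $c_\infty-c^*+\epsilon$. With Step 2,
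$$\operatorname{Reg}(T)\le2b(t_0+3)+(c_\infty-c^*+\epsilon)\,\frac{m^*+t_0+4}{1-\epsilon}.$$
Finally, $\beta_T\le(1+\epsilon)\log T+O_\epsilon(1)$. Taking $\epsilon$ small in terms of $\varepsilon$ proves (a).

**Part (b).** We first show that $S(k^*)>0$. Let $g(k)=k/\mu-M(k)$, so that $c(k)=c_\infty-(bg(k)-c_b)/k$ and $g(k^*)>c_b/b$. If $S(k^*)=0$, the renewal equation gives
$$g(k^*)=\sum_{a\le k^*}f(a)\,g(k^*-a).$$
Then $g(j)\ge g(k^*)$ for some $j<k^*$, and $j\ge1$ because $g(0)=0$. This gives $c(j)<c^*$, a contradiction.

Fix $x>x^*$ and $R\ge k^*$ with $S(R)>0$. For large $K$, take the alternative $F_{R,\gamma}$ of Appendix D, with
$$\pi=x\mu/K,\qquad\gamma=\pi/S(R).$$
Its survival function satisfies $\sum_{a\le K}|S'(a)-S_\pi(a)|\le R\pi+\gamma\mu$, which tends to $0$ as $K\to\infty$. By Proposition 3.2(a),(c),
$$c_{S'}(K)\to c_\infty\varphi(x)<c^*=c_{S'}(k^*).$$
So for large $K$, $k^*$ is not optimal under $F_{R,\gamma}$.

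Put $d_k=k\Delta_k/(\mu U(k-1))$. These numbers do not depend on $K$, are positive for $k>k^*$, and tend to $c_\infty-c^*$. By (11), $I_k>0$ only if $k>R$, and then
$$\frac{\Delta_k}{I_k}\ge\frac{1-\gamma}{Nx}\cdot\frac Kk\,d_k,\qquad\frac{k\Delta_k}{I_k}\ge\frac{1-\gamma}{Nx}\cdot K d_k .\tag{15}$$

For the first assertion, take $R=k^*$. For each fixed $k>R$, $(K/k)d_k\to\infty$ as $K\to\infty$, and $(K/k)d_k\ge d_k$ always. Hence
$$\liminf_{K\to\infty}\ \min_{R<k\le K}\frac Kk\,d_k\ge c_\infty-c^* .$$
Proposition 3.1 and the first bound in (15) give the claim when $x$ is close to $x^*$.

If $F$ has unbounded support, every $R\ge k^*$ is allowed. Choose $R$ so that $\inf_{k>R}d_k$ is close to $c_\infty-c^*$, and use the second bound in (15). ∎

## Appendix 2: Algorithm Pseudocode

**Algorithm 1: Survival Band Replacement.** Input: $K,N,c_b,c_f$.

Set $n_a=s_a=0$ for all $a\in[K]$. For $t=1,2,\dots$:

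1. If $t=1$ or $\bar\beta_t\ne\bar\beta_{t-1}$, set $\mathcal A=[K]$.
2. At each of the levels $\beta_t$ and $\bar\beta_t$, compute $S^\pm$, solve (2), and find the plausible intervals.
3. Remove from $\mathcal A$ every interval that is not plausible at level $\bar\beta_t$.
4. If exactly one interval is plausible at level $\beta_t$, let $k_t$ be that interval. Otherwise let $k_t=\max\mathcal A$, with $\max\emptyset=K$.
5. Run a cycle of length $k_t$. For each item and each age $a$ up to its window, increase $n_a$ by one. Increase $s_a$ by one if the lifetime exceeded $a$.
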